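# A LINE SEARCH MULTIGRID METHOD WITH POLYLOGARITHMIC COMPLEXITY FOR A CLASS OF NONCONVEX SCALAR ELLIPTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen and Goldfarb proved that their line search multigrid method drives the gradient of a nonconvex objective to zero. The known multilevel bounds for reaching a tolerance $\epsilon$ on such problems are polynomial in $1/\epsilon$. We modify the line search and obtain a bound of $O(\log^2(1/\epsilon))$ cycles for Galerkin discretizations of scalar energies $\int G(x,\nabla u)+W(x,u)$ in at most three space dimensions. Here $G$ is uniformly convex with a bounded Lipschitz Hessian, and $W$ satisfies smoothness and growth conditions. We assume neither convexity of $W$, nor nondegeneracy, nor a Łojasiewicz inequality. With preconditioned direct steps, the bound is uniform over all sufficiently fine meshes. If a step parameter is small enough and one coarse level is fine enough, the computed point also approximately satisfies the second-order necessary conditions. The proof rests on a curvature alternative. Over all objectives satisfying this alternative, the bound is optimal for deterministic first-order methods up to a factor $\log\log(1/\epsilon)$.

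**Key words.** nonconvex optimization, multigrid method, line search, worst-case complexity, mesh independence, maximum principle

**AMS subject classifications.** 65K05, 65N55, 90C26, 90C60

## 1. Introduction.

Many large optimization problems arise by restricting a functional $\mathcal F$ on a Hilbert space $V$ to one of a sequence of nested finite element spaces $V_{N_0}\subset V_{N_0+1}\subset\cdots$. On level $N$ this gives

$$\min_{x\in V_N} f(x),\qquad f=\mathcal F|_{V_N}. \tag{1.1}$$

For smooth, uniformly convex elliptic energies, multigrid methods reach a tolerance $\epsilon$ in $O(\log(1/\epsilon))$ cycles, independently of $N$ [6, 23]. Local results of the same kind hold near a nondegenerate solution [16]. We ask how much of this efficiency survives without convexity or nondegeneracy.

Building on Nash's coarse models [19], Wen and Goldfarb [25] gave a line search multigrid method for nonconvex problems. Their main result [25, Theorem 3.18] is that $\|\nabla f(x_k)\|\to0$ if the direct search directions are gradient related and the models on all levels have bounded level sets and Lipschitz gradients. A Riemannian convergence theorem is given in [11].

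The quantitative results we know for nonconvex multilevel methods are polynomial in $1/\epsilon$. The bound is $O(\epsilon^{-2})$ for recursive trust region and regularization methods [15, 22], and $O(\epsilon^{-(q+1)/q})$ when derivatives of order $q$ are used [4]. The second-order theory of [14] controls curvature only along certain directions. On a fixed grid, the gradient method attains $o(1/\epsilon)$ for definable objectives with bounded trajectories [18]. Some structure is needed to escape polynomial bounds, which are unavoidable for general smooth objectives [5, 26] and, for objectives with Lipschitz gradients, already in two variables [17]. Logarithmic bounds are known for strict saddle functions [13], and nearly linear local convergence is known under quartic growth [10]. Both results restrict the degeneracy of the minimizers.

We show that no such restriction is needed for scalar energies

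$$\mathcal F(u)=\int_\Omega G(x,\nabla u)+W(x,u)\,dx,\qquad u\in H^1_0(\Omega). \tag{1.2}$$

Call $x\in V_N$ *$\epsilon$-stable* if

$$\|\nabla f(x)\|\le\epsilon\quad\text{and}\quad \nabla^2f(x')\succeq-\epsilon I\ \text{ for some }x'\in V_N\text{ with }\|x'-x\|\le\epsilon .$$

When the Hessian is Lipschitz continuous, this is the usual approximate second-order condition up to a constant factor.

Our main result is Theorem 3.11. Under the ellipticity, smoothness and growth conditions of Assumption 3.8, and with parameters chosen independently of $N$ and $\epsilon$, a deterministic line search multigrid method finds an $\epsilon$-stable point in $O(\log^2(1/\epsilon))$ cycles on every sufficiently fine level. The constant is uniform over the mesh, the admissible potentials $W$, and bounded sets of starting points. The class contains the Allen–Cahn energy and the energy of the equation $-\Delta u+\lambda ue^u=\gamma$ tested in [25]. It also contains problems with degenerate minimizers, such as $G=|\nabla u|^2/2$ and $W=u^4-\lambda_1u^2/2$, where $\lambda_1$ is the first Dirichlet eigenvalue.

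The mechanism is as follows. Near a critical point, either a fixed coarse level detects a definite amount of negative curvature, or the Hessian is almost positive semidefinite. In the second case the maximum principle leaves room for only one soft direction, and that direction changes the mean value of $u$. What remains is a one-dimensional search over the mean value, in which each trial requires the solution of a locally strongly convex problem.

Several ingredients are borrowed. The coarse model is Nash's, the test for recursion is adapted from [15], and the idea of anchoring a line search condition at the first coarse iterate is from [25]. Searching along a valley goes back to Gelfand and Tsetlin [12]. The link between a simple principal eigenvalue and one-dimensional behavior near stable equilibria is classical for monotone flows [21]. Bisection gives logarithmic complexity in one variable [7], and for order-preserving maps it gives a power of the logarithm that grows with the number of unknowns [9].

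Section 2 describes the method. Section 3.1 recovers the conclusion of [25, Theorem 3.18] for our cycle, under weaker hypotheses and with a rate that does not depend on the number of levels. Section 3.2 proves the polylogarithmic bound under an abstract curvature alternative, which section 3.3 verifies for (1.2). Section 3.4 gives a nearly matching lower bound for the abstract class. Cost and parameter selection are treated in section 4.

Throughout, norms, gradients and Hessians refer to the inner product $\langle\cdot,\cdot\rangle$ of $V$. Thus $\|\nabla f\|$ is the discrete $H^{-1}$ norm of the residual in the case (1.2). We write $n_\ell=\dim V_\ell$, $B(u,r)$ for a closed ball in $V_N$, and $e\otimes e$ for the operator $v\mapsto\langle e,v\rangle e$. Outside sections 3.3 and 4.1, $f$ need not come from (1.2).

## 2. A multigrid method with a valley search.

### 2.1. The multigrid cycle.

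Let $R_\ell:V_\ell\to V_{\ell-1}$ be the orthogonal projection, which is the adjoint of the inclusion. On each level $\ell<N$ we are given a differentiable function $f_\ell$, normally $\mathcal F|_{V_\ell}$. On each level we also have a rule that assigns a *direct search direction* $d_\ell(g)\in V_\ell\setminus\{0\}$ to a nonzero gradient $g\in V_\ell$. Its slope is

$$\nu_\ell(g)=-\langle g,d_\ell(g)\rangle/\|d_\ell(g)\|,\qquad \nu_\ell(0)=0 .$$

We require the following angle condition, which is implied by [25, Condition 2.4].

**CONDITION 2.1.** *There is $\theta>0$ such that $\nu_\ell(g)\ge\theta\|g\|$ for all $\ell$ and all $g\in V_\ell$.*

At a point $x\in V_\ell$ with gradient $g$, let $y_0\in V_{\ell-1}$ be any restriction of $x$. Nash's model is

$$\psi(y)=f_{\ell-1}(y)-\langle\nabla f_{\ell-1}(y_0)-R_\ell g,\ y\rangle , \tag{2.1}$$

and it satisfies $\nabla\psi(y_0)=R_\ell g$. Fix $\gamma,\tau,\kappa\in(0,1)$, $\beta\ge1$ and positive integers $K,K'$. A trial point $y=y_i+\alpha p_i$ on the coarse level is accepted if

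$$\psi(y)\le\psi(y_i)+\gamma\alpha\langle\nabla\psi(y_i),p_i\rangle
\quad\text{and}\quad
-\langle g,y-y_0\rangle\ge\omega\|y-y_0\|>0 . \tag{2.2}$$

The second condition replaces [25, (2.13)]. The threshold $\omega>0$ is set on the finest level and is passed down unchanged.

> **Algorithm 1.** $d=\mathrm{DIR}(\ell,x,g,\omega)$.
>
> Step 1. If $\ell=N_0$ or $\nu_{\ell-1}(R_\ell g)<\omega$, return $d_\ell(g)$.
>
> Step 2. Choose $y_0$ and form the model (2.1).
>
> Step 3. For $i=0,\dots,K-1$, as long as $\nabla\psi(y_i)\ne0$, compute $p_i=\mathrm{DIR}(\ell-1,y_i,\nabla\psi(y_i),\omega)$. Try $\alpha=1,\tau,\dots,\tau^{K'}$, and let $y_{i+1}$ be the first trial point satisfying (2.2). If there is none, leave the loop.
>
> Step 4. If some point was accepted, return $y-y_0$, where $y$ is the last one. Otherwise return $p_0$.

> **Algorithm 2.** One cycle for $f$, from $x$ to $x^+$.
>
> Step 1. Set $g=\nabla f(x)$. If $g=0$, return $x^+=x$.
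>
> Step 2. Compute $d=\mathrm{DIR}(N,x,g,\kappa\nu_N(g))$.
>
> Step 3. Choose $\alpha$ with $\beta^{-1}\le\alpha\|d\|/\nu_N(g)\le\beta$. Replace $\alpha$ by $\tau\alpha$ until $f(x+\alpha d)\le f(x)+\gamma\alpha\langle g,d\rangle$. Return $x^+=x+\alpha d$.

**LEMMA 2.2.** *If $\nu_\ell(g)\ge\omega>0$, then Algorithm 1 returns $d\neq0$ with $-\langle g,d\rangle\ge\omega\|d\|$.*

*Proof.* We use induction on $\ell$. For $d=d_\ell(g)$ the claim is the hypothesis, and for $d=y-y_0$ it is part of (2.2). If $d=p_0$, then $\nu_{\ell-1}(R_\ell g)\ge\omega$ by Step 1. The induction hypothesis gives $p_0\ne0$ and $-\langle g,p_0\rangle=-\langle R_\ell g,p_0\rangle\ge\omega\|p_0\|$. □

### 2.2. A line search along valleys.

Fix a level $c\le N$ and a vector $e\in V_N$ with $\|e\|\le1$. For (1.2), $\langle e,u\rangle$ will be a multiple of the mean value of $u$. Define

$$\Phi(t,u)=f(u)+\tfrac12(\langle e,u\rangle-t)^2 .$$

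Algorithm 2 applies to $\Phi(t,\cdot)$, with the same penalty added to each $f_\ell$. Given $\epsilon,\rho\in(0,\frac12]$, set

$$J=\lceil\log_2(1/\epsilon)\rceil,\qquad \delta=2^{-J}\rho,\qquad \eta=\delta^3,\qquad m=\lceil\rho^{-1}\log(1/\eta)\rceil . \tag{2.3}$$

The state of the method is a pair $(t,u)$. For the current $u$ and a number $s$, let $\hat u(s)$ be the result of $m$ cycles for $\Phi(s,\cdot)$ started at $u$, and let $\hat\varphi(s)=\Phi(s,\hat u(s))$. These quantities are computed when first needed and are stored until the state changes.

> **Algorithm 3.** Multigrid with a valley search.
>
> Step 1. Set $u=x_0$, $t=\langle e,x_0\rangle$ and $j_0=0$.
>
> Step 2 (descent). Find a unit vector $w\in V_c$ for which $\langle\nabla^2f(u)w,w\rangle$ is within $\rho$ of its minimum over such vectors. Let $y$ have the least value of $f$ among $u\pm\sqrt\rho\,w$ and the result of one cycle for $f$ from $u$. If $f(y)\le\Phi(t,u)-\rho^2$, set $(t,u)=(\langle e,y\rangle,y)$ and $j_0=0$, and repeat Step 2.
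>
> Step 3 (bracketing). If some $j\in\{-1,1\}$ with $j\ne-j_0$ satisfies $\hat\varphi(t+j\rho)<\hat\varphi(t)$, replace $(t,u)$ by $(t+j\rho,\hat u(t+j\rho))$, set $j_0=j$, and go to Step 2.
>
> Step 4 (refinement). Set $s_0=t$. For $i=1,\dots,J$, let $s_i$ minimize $\hat\varphi$ over $\{s_{i-1},\,s_{i-1}\pm2^{-i}\rho\}$. Return $x=\hat u(s_J)$.

Second derivatives are used only on the coarse space $V_c$. The variable $j_0$ prevents the bracketing from reversing its direction.

## 3. Convergence analysis.

Condition 2.1 is assumed throughout this section.

### 3.1. General nonconvex problems.

The first result is elementary, and its exponent is the familiar one [15]. It places no condition on the coarse functions beyond differentiability.

**THEOREM 3.1.** *Let $f$ be continuously differentiable and bounded below, with an $L$-Lipschitz gradient on $\{f\le f(x_0)\}$. Then a cycle started at any point $x$ of this set satisfies*

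$$f(x^+)\le f(x)-\sigma\|\nabla f(x)\|^2,\qquad \|x^+-x\|\le\beta\|\nabla f(x)\|, \tag{3.1}$$

*where $\sigma=\gamma\kappa\theta^2\min\{1/\beta,\ 2\tau(1-\gamma)\kappa/L\}$. The number of trials in Step 3 of Algorithm 2 is bounded in terms of the same constants. In particular, repeated cycles satisfy*

$$\sum_{k\ge0}\|\nabla f(x_k)\|^2\le (f(x_0)-\inf f)/\sigma .$$

*Proof.* Let $g\neq0$, $p=d/\|d\|$ and $s=-\langle g,p\rangle$. Lemma 2.2 gives $s\ge\kappa\theta\|g\|$. As long as the segment from $x$ to $x+\lambda p$ lies in the level set,

$$f(x+\lambda p)\le f(x)-\lambda s+L\lambda^2/2 .$$

The segment lies there for small $\lambda>0$, and the right side is less than $f(x)$ for $0<\lambda<2s/L$. By continuity the inequality therefore holds for all $\lambda\le2s/L$.

Hence every step length $\lambda\le2(1-\gamma)s/L$ is accepted. The first trial length lies between $\theta\|g\|/\beta$ and $\beta\|g\|$. This bounds the number of trials and shows that the accepted length satisfies

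$$\theta\min\{1/\beta,\,2\tau(1-\gamma)\kappa/L\}\,\|g\|\le\lambda\le\beta\|g\| .$$

The decrease is at least $\gamma\lambda s$, which proves (3.1). Summation gives the last claim. □

### 3.2. Problems with one soft direction.

We now analyze Algorithm 3 under two assumptions.

*Assumption 3.2.* The function $f$ is twice continuously differentiable on $V_N$, and $f\ge f(x_0)-\Delta$. The set $\{f\le f(x_0)+1\}$ lies in $B(0,r)$, and $\|\nabla^2f\|\le L$ on $B(0,r+1)$.

*Assumption 3.3.* There are $M\geq0$ and $\mu\in(0,1]$ such that the following hold for every $u\in B(0,r)$.

1. $|\langle(\nabla^2f(u+sw)-\nabla^2f(u))w,w\rangle|\le M|s|$ for all unit vectors $w\in V_c$ and all $|s|\le1$.
2. If $\|\nabla f(u)\|\le\mu$, then at least one of the following is true:

$$\langle\nabla^2f(u)w,w\rangle\le-\mu\quad\text{for some unit vector }w\in V_c, \tag{3.2}$$

$$\nabla^2f(u')+e\otimes e\succeq\mu I\quad\text{for all }u'\in B(u,\mu). \tag{3.3}$$

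Part 2 is the curvature alternative. From now on, $\sigma$ denotes the constant of Theorem 3.1 with $L+1$ in place of $L$. The cost of Algorithm 3 can be bounded without Assumption 3.3.

**LEMMA 3.4.** *Suppose Assumption 3.2 holds. Whenever Step 3 is reached,*

$$\|u\|\le r,\qquad \sigma\|\nabla f(u)\|^2+\tfrac12(\langle e,u\rangle-t)^2<\rho^2 . \tag{3.4}$$

*Step 2 is executed at most*

$$\Pi=(1+\Delta/\rho^2)\,\bigl(2+2(r+1)/\rho\bigr)$$

*times. The algorithm stops after at most $\Pi(1+3m)+2Jm$ cycles, and its output satisfies $f(x)\le f(x_0)$.*

*Proof.* We show inductively that $\Phi(t,u)$ never increases. If $\Phi(t,u)\le f(x_0)$, then $f(u)\le f(x_0)$ and $\|u\|\le r$. If the test in Step 2 fails, then

$$f(u)-\sigma\|\nabla f(u)\|^2\ge f(y)>\Phi(t,u)-\rho^2,$$

which is (3.4).

For $|s-t|\le\rho$ it follows that $|\langle e,u\rangle-s|\le5\rho/2$, and so $\Phi(s,u)\le f(x_0)+1$. Since $\Phi\ge f$, the corresponding level set of $\Phi(s,\cdot)$ lies in $B(0,r)$. Thus (3.1) holds for all cycles applied to $\Phi(s,\cdot)$ in Steps 3 and 4. In particular $\hat\varphi(t)\le\Phi(t,u)$, so a move in Step 3 decreases $\Phi$. This completes the induction. It also gives $f(x)\le\hat\varphi(s_J)\le\hat\varphi(t)\le f(x_0)$.

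Each successful test in Step 2 decreases $\Phi$ by at least $\rho^2$, so there are at most $\Delta/\rho^2$ of them. Consecutive moves in Step 3 with no such success between them change $t$ by $\rho$ in a fixed direction. By (3.4) each starts from a value with $|t|\le r+1$. A run of such moves therefore has length at most $1+2(r+1)/\rho$, which gives the bound $\Pi$. A pass through Steps 2 and 3 uses at most $1+3m$ cycles, and Step 4 uses at most $2Jm$. □

Put $a=\frac52+\sigma^{-1/2}$ and $b=2a/\mu$. Let $\rho_*$ be the largest $\rho\le\frac12$ that satisfies

$$\begin{gathered}
\rho\le\mu\sqrt\sigma,\qquad 3\rho+\tfrac13M\sqrt\rho\le\mu,\qquad \bigl(2b+\beta(a+(L+1)b)\bigr)\rho\le\mu,\\
\rho\le2\sigma\mu,\qquad a^2\rho^2\le2\mu,\qquad 4(L+1)\rho\le\mu .
\end{gathered} \tag{3.5}$$

Then $1/\rho_*$ is bounded by a polynomial in $L$, $M$, $\beta$, $1/\sigma$ and $1/\mu$. The next lemma shows that $\hat\varphi$ is an accurate approximation of a function of one variable.

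**LEMMA 3.5.** *Suppose Assumptions 3.2 and 3.3 hold and $\rho\le\rho_*$. Let Step 3 be reached with state $(t,u)$, and let $|s-t|\le\rho$. Then (3.3) holds, and $\Phi(s,\cdot)$ has a unique minimizer $u(s)$ over $B(u,\mu)$, which is an interior point. With $\varphi(s)=\Phi(s,u(s))$,*

$$\|\hat u(s)-u\|\le b\rho,\qquad 0\le\hat\varphi(s)-\varphi(s)\le\eta,\qquad \|\hat u(s)-u(s)\|\le2\delta/\mu . \tag{3.6}$$

*Proof.* 1. By (3.4) and (3.5), $\|\nabla f(u)\|\le\mu$. If (3.2) held, the vector $w$ of Step 2 would satisfy

$$\tfrac12\bigl(f(u+\sqrt\rho\,w)+f(u-\sqrt\rho\,w)\bigr)\le f(u)+\tfrac12\rho(\rho-\mu)+\tfrac16M\rho^{3/2}\le f(u)-\rho^2,$$

and the test in Step 2 would have succeeded. Hence (3.3) holds, so $\Phi(s,\cdot)$ is $\mu$-strongly convex on $B(u,\mu)$.

2. By (3.4), $\|\nabla_u\Phi(s,u)\|\le a\rho$. Strong convexity now gives the implication

$$u'\in B(u,\mu),\quad\Phi(s,u')\le\Phi(s,u)\quad\Longrightarrow\quad\|u'-u\|\le b\rho . \tag{3.7}$$

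Since $b\rho<\mu$, the minimizer is interior. A cycle started in $B(u,b\rho)$ moves by at most $\beta(a+(L+1)b)\rho$, so it ends in $B(u,\mu)$. Cycles do not increase $\Phi(s,\cdot)$. By (3.7) and induction, all $m$ iterates lie in $B(u,b\rho)$.

3. On $B(u,\mu)$ we have

$$\tfrac\mu2\|u'-u(s)\|^2\le\Phi(s,u')-\varphi(s)\le\tfrac1{2\mu}\|\nabla_u\Phi(s,u')\|^2 .$$

The initial gap is at most $a^2\rho^2/(2\mu)\le1$. By (3.1) and $\rho\le 2\sigma\mu$, each cycle multiplies the gap by at most $\exp(-\rho)$. The final gap is thus at most $\eta$, and $\|\hat u(s)-u(s)\|\le\sqrt{2\eta/\mu}\le2\delta/\mu$. □

Optimality conditions for $\varphi$ carry over to $f$.

**LEMMA 3.6.** *In the setting of Lemma 3.5, $\varphi$ is twice continuously differentiable on $[t-\rho,t+\rho]$, $\varphi''\le1$, and $u(\cdot)$ is $(1/\mu)$-Lipschitz. Moreover,*

$$\nabla f(u(s))=\varphi'(s)e,\qquad \nabla^2f(u(s))\succeq(L+1)\min\{0,\varphi''(s)\}\,I .$$

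*Proof.* The minimizer satisfies $\nabla f(u(s))=(s-\langle e,u(s)\rangle)e$. Let $S=\nabla^2f(u(s))+e\otimes e$, so that $\mu I\preceq S\preceq(L+1)I$. By the implicit function theorem, $du/ds=S^{-1}e$. Consequently,

$$\varphi'(s)=s-\langle e,u(s)\rangle,\qquad\varphi''(s)=1-\langle e,S^{-1}e\rangle .$$

The Cauchy–Schwarz inequality gives $\langle e,v\rangle^2\le\langle e,S^{-1}e\rangle\langle Sv,v\rangle$ for $v\in V_N$. Hence

$$\langle\nabla^2f(u(s))v,v\rangle=\langle Sv,v\rangle-\langle e,v\rangle^2\ge\varphi''(s)\langle Sv,v\rangle ,$$

and all the claims follow. □

**THEOREM 3.7.** *Suppose Assumptions 3.2 and 3.3 hold and $\rho\le\rho_*$. For every $\epsilon\in(0,\frac12]$, Algorithm 3 returns an $\epsilon$-stable point $x$ with $f(x)\le f(x_0)$. It solves at most $\Pi$ eigenvalue problems on $V_c$ and uses at most $C\log^2(1/\epsilon)$ cycles, where $C$ depends only on $\rho$, $r$ and $\Delta$.*

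*Proof.* By Lemma 3.4 and (2.3), only $\epsilon$-stability remains to be proved. Let $(t,u)$ be the state on entry to Step 4.

1. We first show that

$$\hat\varphi(t\pm\rho)\ge\hat\varphi(t)-\eta . \tag{3.8}$$

For a direction allowed in Step 3, this holds because no move was made. If a direction was forbidden, then the previous pass moved from a state $(t^-,u^-)$ to $(t,u)$, and the forbidden trial value is $t^-$. Mark the functions of that pass by a minus sign, so that $u=\hat u^-(t)$. Two applications of (3.6) give $\|\hat u(t^-)-u^-\|\le2b\rho\le\mu$. Thus $\hat u(t^-)$ competes in the minimization that defines $\varphi^-(t^-)$, and

$$\hat\varphi(t^-)\ge\varphi^-(t^-)\ge\hat\varphi^-(t^-)-\eta>\hat\varphi^-(t)-\eta=\Phi(t,u)-\eta\ge\hat\varphi(t)-\eta .$$

2. Let $\delta_i=2^{-i}\rho$. We claim that $|s_i-t|\le\rho-\delta_i$ and

$$\hat\varphi(s_i\pm\delta_i)\ge\hat\varphi(s_i)-\eta,\qquad i=0,\dots,J .$$

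The first assertion is immediate, and the second is (3.8) when $i=0$. For $i\ge1$, each of $s_i\pm\delta_i$ is either one of the three points compared in choosing $s_i$, or one of $s_{i-1}\pm\delta_{i-1}$. In the former case its value is at least $\hat\varphi(s_i)$. In the latter case it is at least $\hat\varphi(s_{i-1})-\eta\ge\hat\varphi(s_i)-\eta$ by induction.

3. Put $s=s_J$. By (3.6), $\varphi(s\pm\delta)\ge\varphi(s)-2\delta^3$. Since $\varphi''\le1$, we also have $\varphi(s\pm\delta)\le\varphi(s)\pm\delta\varphi'(s)+\delta^2/2$. Therefore $|\varphi'(s)|\le3\delta$. In addition, for some $\xi$ with $|\xi-s|\le\delta$,

$$\varphi''(\xi)=\frac{\varphi(s+\delta)-2\varphi(s)+\varphi(s-\delta)}{\delta^2}\ge-4\delta .$$

Take $x'=u(\xi)$. Lemma 3.6 and (3.6) yield

$$\|\nabla f(x)\|\le(3+2L/\mu)\delta,\qquad\|x-x'\|\le3\delta/\mu,\qquad\nabla^2f(x')\succeq-4(L+1)\delta I .$$

Each of the three constants multiplying $\delta$ is at most $4(L+1)/\mu\le1/\rho$. Since $\delta\le\rho\epsilon$, the point $x$ is $\epsilon$-stable. □

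### 3.3. Scalar elliptic problems.

We now show that the curvature alternative holds automatically for (1.2).

*Assumption 3.8.* The set $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded connected Lipschitz domain, and $V=H_0^1(\Omega)$ has the inner product $\int\nabla u\cdot\nabla v$. The spaces $V_\ell\subset V\cap W^{1,\infty}(\Omega)$ are finite-dimensional and nested, and their union is dense in $V$. The functions $G(x,\xi)$ and $W(x,s)$ are measurable in $x$ and twice continuously differentiable in the second argument. For some $\Lambda\geq 1$ the following hold.

1. $|G(x,0)|+|G_\xi(x,0)|\le\Lambda$ and $\Lambda^{-1}I\preceq G_{\xi\xi}\preceq\Lambda I$, and $G_{\xi\xi}$ is $\Lambda$-Lipschitz in $\xi$.
2. $|W(x,0)|+|W_s(x,0)|+|W_{ss}(x,0)|\le\Lambda$ and $W(x,s)\ge-\Lambda(1+|s|)$.
3. $|W_{ss}(x,s)-W_{ss}(x,s')|\le(\Gamma(s)+\Gamma(s'))|s-s'|$, where $\Gamma(s)=\Lambda(1+s^2)$ if $d=3$ and $\Gamma(s)=\Lambda\exp(\Lambda|s|)$ if $d\le2$.

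We call $W$ *admissible* if it satisfies parts 2 and 3. The number $\Lambda$ may be arbitrarily large. In this subsection $\Omega$, $G$, $\Lambda$ and the hierarchy are fixed, and constants may depend on them but not on $W$ or $N$.

Let $\mathfrak m(v)=c_\Omega\int_\Omega v$, where $c_\Omega>0$ is chosen so that $|\mathfrak m(v)|\le\|v\|$ on $V$. Define $e\in V_N$ by $\langle e,v\rangle=\mathfrak m(v)$ for $v\in V_N$.

**LEMMA 3.9.** *Under Assumption 3.8, Assumption 3.2 holds with constants that are uniform over $N$, admissible $W$, and $\|x_0\|\le\Lambda$. Part 1 of Assumption 3.3 holds with a constant that depends in addition only on $c$.*

*Proof.* On a bounded subset of $V$, $\Gamma(u)$ is bounded in $L^3$. This follows from the Sobolev embedding if $d\neq2$, and from Trudinger's exponential integrability theorem [24] if $d=2$. Since $V\subset L^6$, Hölder's inequality gives, on such a subset,

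$$\|W_{ss}(\cdot,u)-W_{ss}(\cdot,u')\|_{L^2}\le C\|u-u'\| . \tag{3.9}$$

Taking $u'=0$ and then integrating along the segment from $0$ to $u$, we obtain

$$\|W_{ss}(\cdot,u)\|_{L^2}+\|W_s(\cdot,u)\|_{L^{3/2}}+\|W(\cdot,u)\|_{L^1}\le C . \tag{3.10}$$

Thus $f(x_0)\le C$. Also $\mathcal F(u)\ge\|u\|^2/(2\Lambda)-C(1+\|u\|)$ on $V$. These two facts provide $r$ and $\Delta$.

The function $f$ is twice continuously differentiable, and

$$\langle\nabla^2f(u)v,v\rangle=\int_\Omega G_{\xi\xi}(x,\nabla u)\nabla v\cdot\nabla v+W_{ss}(x,u)v^2 . \tag{3.11}$$

The bound $L$ follows from (3.10) and $V\subset L^4$. Finally, by (3.9), the left side in part 1 of Assumption 3.3 is at most $(\Lambda\|\nabla w\|_{L^\infty}+C)|s|$, and $\|\nabla w\|_{L^\infty}$ is bounded on the unit sphere of $V_c$. □

The next lemma is where the scalar nature of the problem is used. The maximum principle is applied only to a limiting continuous problem, so no discrete maximum principle is needed.

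**LEMMA 3.10.** *Under Assumption 3.8, for every $r$ there are a level $c$ and a number $\mu\in(0,1]$ such that part 2 of Assumption 3.3 holds for all $N\ge c$ and all admissible $W$.*

*Proof.* Suppose not. For each large $j$ the assertion then fails with $c=j$ and $\mu=1/j$. So there are $N_j\ge j$, an admissible $W^j$ with discrete objective $f^j$ on $V_{N_j}$, and $u_j,u_j',v_j\in V_{N_j}$ such that

$$\|u_j\|\le r,\qquad\|\nabla f^j(u_j)\|\le1/j,\qquad\|u_j'-u_j\|\le1/j,\qquad\|v_j\|=1,$$

$$\langle\nabla^2f^j(u_j)w,w\rangle\ge-\|w\|^2/j\quad\text{for all }w\in V_j, \tag{3.12}$$

$$\langle\nabla^2f^j(u_j')v_j,v_j\rangle+\mathfrak m(v_j)^2<1/j . \tag{3.13}$$

Along a subsequence, $u_j\to u$ and $v_j\to v$ weakly in $V$ and strongly in $L^4$, and $W^j_{ss}(\cdot,u_j)\to q$ weakly in $L^2$. By (3.9), $W^j_{ss}(\cdot,u_j')$ has the same weak limit.

1. We show that $u_j\to u$ strongly. Let $\tilde u_j$ be the orthogonal projection of $u$ onto $V_{N_j}$, and let $h_j=u_j-\tilde u_j$. Then $\tilde u_j\to u$ in $V$, while $h_j\to0$ weakly in $V$ and strongly in $L^3$. By uniform convexity of $G$,

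$$\begin{aligned}
\Lambda^{-1}\|h_j\|^2&\le\int\bigl(G_\xi(x,\nabla u_j)-G_\xi(x,\nabla\tilde u_j)\bigr)\cdot\nabla h_j\\
&=\langle\nabla f^j(u_j),h_j\rangle-\int W^j_s(x,u_j)h_j-\int G_\xi(x,\nabla\tilde u_j)\cdot\nabla h_j .
\end{aligned}$$

The first term tends to zero by the gradient bound, and the second by (3.10). The third tends to zero because $G_\xi(x,\nabla\tilde u_j)$ converges strongly in $L^2$. Hence $u_j$ and $u_j'$ converge to $u$ in $V$.

2. Along a further subsequence their gradients converge almost everywhere. Then $G_{\xi\xi}(x,\nabla u_j)$ and $A_j:=G_{\xi\xi}(x,\nabla u_j')$ converge boundedly and almost everywhere to $A:=G_{\xi\xi}(x,\nabla u)$. Define

$$Q(w)=\int A\nabla w\cdot\nabla w+qw^2 .$$

By (3.11) and (3.12), $Q\ge0$ on every $V_\ell$, and therefore on $V$.

In (3.13), the potential term converges to $\int qv^2$, since $v_j^2\to v^2$ in $L^2$. The gradient term is at least $1/\Lambda$, so $\int qv^2\le-1/\Lambda$ and $v\ne0$. Moreover, $A_j^{1/2}\nabla v_j\to A^{1/2}\nabla v$ weakly in $L^2$. Lower semicontinuity gives $Q(v)+\mathfrak m(v)^2\le0$. We conclude that

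$$v\ne0,\qquad Q(v)=0,\qquad\int_\Omega v=0 .$$

3. This contradicts the strong maximum principle. We include the standard logarithmic argument (see [3]). Let $z=\max\{v,0\}$. Since $Q(v)=Q(z)+Q(v-z)$ and $Q\ge0$, the function $z$ minimizes $Q$. Thus

$$\int A\nabla z\cdot\nabla w+qzw=0\qquad\text{for all }w\in V .$$

Both $\{z>0\}$ and $\{z=0\}$ have positive measure, because $v\neq0$ has mean zero. As $\Omega$ is connected, some ball $D$ with closure in $\Omega$ meets both sets in positive measure.

Choose $\chi\in C_c^\infty(\Omega)$ equal to one on $D$. For $s>0$, take $w=\chi^2/(z+s)$ and put $y_s=\log(1+z/s)$. We obtain

$$\int\chi^2A\nabla y_s\cdot\nabla y_s=2\int\chi A\nabla y_s\cdot\nabla\chi+\int q\chi^2\frac z{z+s},$$

and hence

$$\int\chi^2A\nabla y_s\cdot\nabla y_s\le4\int A\nabla\chi\cdot\nabla\chi+2\int|q|\chi^2 .$$

All the functions $y_s$ vanish on the same subset of $D$ of positive measure. By Poincaré's inequality they are bounded in $L^2(D)$, uniformly in $s$. But $y_s$ increases to infinity on $D\cap\{z>0\}$ as $s\downarrow0$, a contradiction. □

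We can now state the main result.

**THEOREM 3.11.** *Suppose Assumption 3.8 and Condition 2.1 hold. There are a level $c$ and a number $\rho_*>0$ such that each $\rho\in(0,\rho_*]$ admits a constant $C$ with the following property. For every $N\ge c$, every admissible $W$, every $x_0\in V_N$ with $\|x_0\|\le\Lambda$, and every $\epsilon\in(0,\frac12]$, Algorithm 3 returns an $\epsilon$-stable point $x$ with $f(x)\le f(x_0)$ after at most*

$$C\log^2(1/\epsilon)$$

*cycles and at most $C$ eigenvalue problems on $V_c$. If $G$ is quadratic in $\xi$, then also $\nabla^2f(x)\succeq-C\epsilon I$. None of $c$, $\rho_*$ and $C$ depends on $N$, $W$, $x_0$ or $\epsilon$.*

*Proof.* Take $r$, $\Delta$ and $L$ from Lemma 3.9, then $c$ and $\mu$ from Lemma 3.10, and then $M$ from Lemma 3.9. Theorem 3.7 applies with these constants. If $G$ is quadratic, (3.9) and (3.11) show that $\nabla^2f$ is Lipschitz continuous on $B(0,r+1)$, uniformly in $N$ and $W$. This transfers the curvature bound from $x'$ to $x$. □

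### 3.4. A lower bound.

The square of the logarithm in Theorem 3.7 cannot be replaced by a smaller power. Take $V_N=\mathbb R^n$, $x_0=0$, $e$ the first coordinate vector, and $V_c=\operatorname{span}\{e\}$. A *query* at $x$ returns $f(x)$, $\nabla f(x)$ and $\langle\nabla^2f(x)e,e\rangle$, and the output of a method counts as its last query. With steepest descent directions and coarse functions that do not depend on $f$, Algorithm 3 makes $O(\log^2(1/\epsilon))$ queries.

The proof combines the tridiagonal quadratics of [20] and the resisting oracle of [5] with a one-dimensional search whose answers are delayed, a model studied in [1].

**THEOREM 3.12.** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. For every $\epsilon\le\epsilon_0$, every $n\ge1/\epsilon$ and every deterministic method, there is an $f$ satisfying Assumptions 3.2 and 3.3 with absolute constants such that $\|\nabla f\|>\epsilon$ at each of the first*

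$$c_0\,\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}$$

*queries.*

*Proof.* 1. *The functions.* Let $T$ be the largest integer for which $P=6^T$ satisfies $\epsilon<P^{-9}/4$. Then $T$ is of order $\log(1/\epsilon)$, and we may assume that it is large.

Let $\mathcal B_k$ be the cardinal B-spline of order $k$, supported on $[0,k]$. The spline $\mathcal B_7$ is of class $C^5$, is positive on $(0,7)$, is symmetric, and equals $s^6/720$ on $[0,1]$. Hence $\sqrt{\mathcal B_7}$ has a Lipschitz second derivative. Put

$$b_i(t)=P^{-4}\sqrt{\mathcal B_7(Pt-i)},\qquad i=1,\dots,P .$$

Let $y_1,\dots,y_P$ be a permutation of $1,\dots,P$ that decreases up to an index $i_*$ and increases afterwards. For the other integers $i$, set $y_i=P+\operatorname{dist}(i,[1,P])$. Let $w_{ij}$, $1\le i\le P$, $1\le j\le T$, be orthonormal vectors orthogonal to $e$. Write $x=te+z$ with $z\perp e$, and $z_{ij}=\langle w_{ij},z\rangle$. With $\zeta(t)=\max\{|t|-3,0\}^3$, define

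$$\begin{aligned}
f(x)={}&\zeta(t)+\tfrac12P^{-10}\sum_{i\notin[1,P]}y_i\mathcal B_7(Pt-i)+\tfrac54\|z\|^2\\
&+\sum_{i=1}^P\Bigl(\tfrac14b_i(t)^2-b_i(t)z_{i1}-\sum_{j<T}z_{ij}z_{i,j+1}+\tfrac12(a_i-\tfrac12)z_{iT}^2\Bigr),
\end{aligned}$$

where the numbers $a_i\in[0,1]$ are chosen next.

The Hessian in the variables of chain $i$, namely $z_{i1},\dots,z_{iT}$, is tridiagonal. Its off-diagonal entries are $-1$ and its diagonal is $(\frac52,\dots,\frac52,2+a_i)$. Thus the full Hessian in $z$ has its spectrum in $[\frac12,\frac92]$. Set $d_T=2+a_i$ and $d_j=\frac52-1/d_{j+1}$ for $j=T-1,\dots,0$. Eliminating the variables of chain $i$ from last to first, we find that its minimum contribution to $f$ is

$$\tfrac14b_i^2-\tfrac12b_i^2/d_1=\tfrac12b_i^2(d_0-2).$$

All $d_j$ lie in $[2,3]$, and $d_j-2=(d_{j+1}-2)/(2d_{j+1})$. So $d_0-2$ is zero for $a_i=0$ and is at least $1/P$ for $a_i=1$. We choose $a_i$, as a function of $y_i$ alone, so that $d_0-2=y_i/P^2$. Then

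$$\phi(t):=\min_zf(te+z)=\zeta(t)+\tfrac12P^{-10}\sum_{i\in\mathbb Z}y_i\mathcal B_7(Pt-i).$$

2. *The assumptions.* The minimizer $z(t)$ has norm $O(P^{-4})$, and $f\ge\zeta(t)+\frac14\|z-z(t)\|^2$. Also $f(0)\le1$. We may therefore take $\Delta=1$ and $r=7$.

At most seven of the $b_i$ are nonzero at any $t$. Their derivatives up to order two, and the Lipschitz constants of these, are $O(1/P)$. On $B(0,8)$ the same is true of the spline term in the first line of the definition of $f$. On this ball, $\nabla^2f$ thus differs by $O(1/P)$ from the block diagonal operator formed by $\zeta''\ge0$ and the Hessian in $z$. Hence $\nabla^2f+e\otimes e\succeq\frac14I$ there, and both assumptions hold with absolute constants.

3. *Points with small gradient.* We have

$$\phi'(t)=\zeta'(t)+\tfrac12P^{-9}\sum_{i\in\mathbb Z}(y_i-y_{i-1})\mathcal B_6(Pt-i),$$

and the translates of $\mathcal B_6$ are nonnegative and sum to one. Therefore $\phi'(t)\le-P^{-9}/2$ if $Pt<i_*$, and $\phi'(t)\ge P^{-9}/2$ if $Pt>i_*+7$.

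If $\|\nabla f(x)\|\le\epsilon$, then $\|z-z(t)\|\le2\epsilon$, and so

$$|\phi'(t)|\le\epsilon+2\epsilon\Bigl(\sum_i b_i'(t)^2\Bigr)^{1/2}\le2\epsilon<P^{-9}/2 .$$

Such a point must have $Pt-i_*\in[0,7]$.

4. *Delaying the information.* Say that chain $i$ is *opened* by the first query with $Pt-i\in[0,7]$, and let $k_i$ be the number of that query. A query opens at most eight chains.

The adversary chooses $w_{ij}$ upon receiving query $k_i+j-1$. It takes this vector orthogonal to $e$, to all previously chosen vectors, and to all queries so far, including the current one. Vectors not chosen by the end are then chosen in the same way. For $O(T^2)$ queries there is enough room, since $PT+O(T^2)<1/\epsilon$.

At query $k$, an opened chain has $z_{ij}=0$ for $j\ge k-k_i+1$. An unopened chain has all its coordinates equal to zero, and its function $b_i$ vanishes near $t$. The answer to the query therefore involves only vectors that have already been chosen. It does not involve $a_i$ unless $k\ge k_i+T$.

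5. *Choosing the permutation.* Divide the queries into rounds of length $T$. By part 4, $y_i$ need not be fixed until the end of the round in which chain $i$ is opened.

Between rounds, the adversary keeps an interval $\mathcal I$ of unopened indices, and exactly the $y_i$ with $i\in\mathcal I$ are unassigned. Initially $\mathcal I=\{1,\dots,P\}$. At the end of a round, let $\mathcal I'$ be a longest subinterval of $\mathcal I$ that is still unopened. Then

$$|\mathcal I'|+1\ge(|\mathcal I|+1)/(8T+1).$$

Assign the largest unused values to $\mathcal I\setminus\mathcal I'$, so that they decrease toward $\mathcal I'$ on each side, and replace $\mathcal I$ by $\mathcal I'$.

After $\lfloor\log P/\log(8T+1)\rfloor$ rounds the interval is still nonempty. Complete the permutation with $i_*\in\mathcal I$. The resulting $f$ is consistent with every answer, and chain $i_*$ was never opened. By part 3, all the queries have $\|\nabla f\|>\epsilon$. Their number is at least a constant multiple of $T^2/\log T$. □

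## 4. Practical issues.

### 4.1. The cost of a cycle.

Consider (1.2) on a polyhedral domain, with continuous piecewise linear elements on uniformly refined simplicial meshes, so that $n_\ell$ is of order $2^{d\ell}$. We count arithmetic operations and assume that each element integral of $G$, $W$ and their derivatives is evaluated exactly at unit cost.

A gradient is stored as the vector of its inner products with the nodal basis functions. In this representation $R_\ell$ is the transpose of the interpolation matrix, and no linear system has to be solved. Iterates can be restricted by nodal interpolation. Let $-d_\ell(g)$ be the result of applying the BPX preconditioner for the Laplacian [2] to the stored vector. This preconditioner costs $O(n_\ell)$ operations and is spectrally equivalent to the inverse stiffness matrix, uniformly in $\ell$ [8]. Condition 2.1 therefore holds.

The cost $\mathcal C_\ell$ of Algorithm 1 satisfies $\mathcal C_\ell\le Cn_\ell+K\mathcal C_{\ell-1}$. It is $O(n_\ell)$ if $K<2^d$. By Theorem 3.1, a cycle then costs $O(n_N)$. Since $c$ is fixed, so does Step 2 of Algorithm 3. In this setting, Theorem 3.11 gives a total of

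$$O\bigl(n_N\log^2(1/\epsilon)\bigr)$$

operations.

### 4.2. Choice of the parameters.

If only a small gradient is required, $c$ and $\rho_*$ need not be known. For $i=1,2,\dots$, run Algorithm 3 from $x_0$ with $\rho=2^{-i}$ and with each level $c\le\min\{N,N_0+i\}$. Stop as soon as an output satisfies $\nu_N(\nabla f(x))\le\epsilon$, which certifies $\|\nabla f(x)\|\le\epsilon/\theta$.

Lemma 3.4 bounds the cost of every run, whether or not its parameters are suitable. In the setting of Theorem 3.11, the test is passed by a stage that is independent of $N$, $W$ and $\epsilon$. The total is again $O(\log^2(1/\epsilon))$ cycles. This test does not certify the curvature condition, which we prove only for suitable $c$ and $\rho$.

One may also alternate the cycles of this procedure with those of a separate run of Algorithm 2. At twice the number of cycles, this retains the $O(\epsilon^{-2})$ bound of Theorem 3.1 for objectives that satisfy Assumption 3.2 but not Assumption 3.3.

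## 5. Discussion.

For the scalar energies of Assumption 3.8, the qualitative convergence theorem of [25] can be strengthened to a mesh-independent bound of $O(\log^2(1/\epsilon))$ cycles for reaching an approximate second-order point. The dependence on $\epsilon$ is within one logarithm of the bound for uniformly convex problems.

The result concerns a modified method, and we do not claim this rate for the original algorithm of [25]. The analysis uses the cycle only through (3.1), so mesh independence comes from the preconditioned direct steps and is preserved, rather than created, by the recursion. The constants $\mu$ and $c$ are obtained by compactness and may be unfavorable when $\Lambda$ is large. We have not tested the method numerically.

Systems, including the second test problem of [25], are covered only when Assumption 3.3 can be checked separately. Theorem 3.12 concerns the abstract class of section 3.2. It leaves open whether $O(\log(1/\epsilon))$ cycles can suffice for the elliptic subclass.
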